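# The Price of Local Feedback Attacks on Online RLHF: A Square-Root Law for Every Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many human comparisons online Reinforcement Learning from Human Feedback (RLHF) needs when an attacker may flip $C$ labels of every query. Charge an attack-free algorithm about $\sqrt m$ for asking the same query $m$ times, and let $R$ be the least total charge at which a given problem can be solved. For every problem, $\tilde\Omega(CR)$ comparisons are necessary under attack and $\tilde O(CR+R^2)$ are sufficient, up to a constant change in the failure probability. Nothing is assumed about the reward class, the link function or the environment. The defense wraps an arbitrary algorithm and keeps its whole run close in total variation to an attack-free run. If the algorithm makes $N$ requests with charge $R$, the defense uses $\tilde O(N+CR+\sqrt C\,N^{1/4}R)$ comparisons, and all three terms are necessary. In particular, one flip per trajectory raises a cost of $N$ comparisons to $\tilde\Theta(N^{5/4})$ in the worst case.**

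***Index Terms*—online RLHF, label flipping, query complexity, black-box reduction, lower bounds**

## I. Introduction

Online RLHF learns a policy by showing trajectories to people and asking which they prefer. The answers are expensive, and whoever can alter them gains influence over the policy. A defender therefore needs to know how many extra comparisons each altered answer will cost.

Yang, Lyu, Liu and Lai [1] studied this question for the Preference-to-Reward (*P2R*) interface of [2]. They introduced the *local attack cost*: the attacker may flip $C$ labels for each trajectory, with no limit on the total. Their defense, *R-P2R*, learns an $\epsilon$-optimal policy from

$$\tilde O\left(\frac{d^2}{\alpha^2g^2}+\frac{C\,d^{3/2}}{\alpha g}\right)\tag{1}$$

comparisons. Here $d$ is the Eluder dimension of the reward class, $\alpha$ bounds the slope of the link function from below, and $g$ is the reward error that the underlying RL algorithm tolerates.

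This leaves three questions. What is the best possible cost for a given problem? Can one defend algorithms other than *P2R*, including those whose reward models have no useful Eluder dimension? Can a defense also prevent the attacker from choosing which near-optimal policy is learned?

In this paper, we address all three through a reduction, in both directions, between learning under attack and learning without it. If an attack-free algorithm asks each query $q$ a total of $m_q$ times, we call $\sum_q\sqrt{m_q}$ its *root cost*. Definition III.3 adds a correction for nearly deterministic preferences. Our contributions are the following.

- **A square-root law.** For every problem with optimal root cost $R$, the optimal number of comparisons under attack lies between $\tilde\Omega(CR)$ and $\tilde O(CR+R^2)$ (Theorem V.2). It is thus $\tilde\Theta(CR)$ once $C\ge R$. The same attack and the same defense work for all problems.
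- **Immunity for every algorithm.** Under our defense, the attacker can change the probability of any event in the learner's run by at most a prescribed $\rho$ (Theorem V.1). The defense uses no extra episodes and keeps no secrets.
- **The exact worst case for every budget.** The cost $\tilde O(N+CR+\sqrt C\,N^{1/4}R)$ of the defense is optimal up to logarithms, even among algorithms tailored to one problem (Theorem VI.1). The law also shows that the dependence of (1) on $d$, $g$ and $C$ cannot be improved in general (Theorem VI.2).

Section II discusses earlier work, and Section III defines the model. Sections IV and V present the attack and the defense. Section VI treats tightness, and Section VII concludes. The proofs are in the Appendix.

## II. Background and Related Work

**RLHF:** The *P2R* interface [2] reduces preference-based RL to reward-based RL. It requires realizability, a known link function and an RL algorithm that tolerates perturbed rewards. Our interface sits between an arbitrary learner and the human, and requires none of these.

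**Attack on RLHF and Robust Defense:** The closest work is [1], which proves the upper bound (1) but no lower bound. Other online results bound the *total* corruption and analyze particular algorithms, for bandits [3], dueling bandits [4] and preference-based RL [5], [6]. A local attacker can flip every label of a learner that never repeats a query, so those bounds do not directly give a defense against it. Attacks and defenses for fixed datasets are studied in [7], [8]. We know of no earlier problem-by-problem characterization under local budgets.

**Tools from Other Areas:** Several ingredients of our proofs have precedents. Answering according to a false model is a standard attack [1], [3]. In our version, the false model is refined over time from few honest samples. Subsampling has been studied as a filter against adaptive adversaries [9]. Sampling through increasing lower envelopes comes from the literature on Bernoulli factories [10], [11], where the input coins are honest. Random sample sizes also reduce the cost of replicable coin testing [12]. The hard problem in Theorem VI.1 is modeled on the approximate index function of Ben-David and Blais [13].

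## III. Problem Formulation

### A. Reinforcement Learning with Human Feedback

A *learner* plays episodes in a reward-less Markov decision process (MDP) of horizon $H$, requests labels, and finally outputs a policy. Each request names a *query* $q\in\mathcal Q$. Its honest label is a fresh draw from $\mathrm{Ber}(p_q)$.

In [1], [2], a query is a pair $q=(\tau,\tau_0)$ with a fixed reference trajectory $\tau_0$, and $p_q=\sigma(r^*(\tau)-r^*(\tau_0))$. The Bradley–Terry model takes $\sigma(z)=1/(1+e^{-z})$. Section VI uses this setting. Everywhere else, $\mathcal Q$ and the numbers $p_q\in[0,1]$ are arbitrary.

An *instance* consists of an MDP, the probabilities $(p_q)$, and a success criterion that depends on the episodes played and on the output. Examples of criteria are $\epsilon$-optimality within a given number of episodes, and a bound on regret. A *problem* is any set of instances. The learner knows the problem but not the instance.

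Our reductions only ask queries that the original learner has requested. They therefore respect the usual restriction to trajectories that were actually generated.

### B. Human Feedback Attack

**Definition III.1 (Local Attacker, after [1]).** *An attacker knows the instance and observes the entire past, including the learner's past random choices. At each request it sees the honest label and decides which label to report. It is $C$-local if it flips at most $C$ labels of each query.*

As in [1], the defender knows the integer $C\ge1$.

**Definition III.2 (Robust Comparison Complexity).** *For a given problem, $Q^\star(C,\delta)$ is the least $Q$ such that some learner that never uses more than $Q$ comparisons succeeds with probability at least $1-\delta$, on every instance and against every $C$-local attacker.*

**Definition III.3 (Root Cost).** *For $p\in[0,1]$, put $v=\min\{p,1-p\}$ and*

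$$\psi(m,p)=\min\{m,\sqrt{m/v}\},$$

*with $\psi(m,p)=m$ if $v=0$. A run that requests each $q$ exactly $m_q$ times has root cost $\sum_q\psi(m_q,p_q)$. For a given problem, $R^\star(\delta)$ is the infimum of the numbers $R$ for which some learner, on every instance and without attack, succeeds with root cost at most $R$ with probability at least $1-\delta$.*

No attacker appears in the definition of $R^\star$. The quantity $1/\psi(m,p)$ is the order of the resolution at which $m$ honest labels reveal $p$. For integers $m\ge0$,

$$\sqrt m\le\psi(m,p)\le m,\tag{2}$$

and $\psi(m,p)=\Theta(\sqrt m)$ when $p$ is bounded away from $0$ and $1$.

Throughout, $c$ denotes a positive absolute constant that may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors and treat failure probabilities as constants.

## IV. Attack

To produce $t$ labels that are within $C$ flips of honest ones, it is enough to know $p_q$ to accuracy about $C/t$. Such knowledge can be obtained at root cost about $t/C$. Our attacker deliberately uses no more knowledge than this. Whatever its victim learns from $Q$ comparisons can then be learned without attack at root cost about $Q/C$.

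**Algorithm 1: Imitation Attack**

Parameters: $Q$, $C$, $\rho$, and $\lambda=\ln(15(1+Q/C)/\rho)$. If $C<18\lambda$, never flip. Otherwise put $b=\lfloor C/2\rfloor$ and $J=\max\{1,\lceil\log_2(Q/b)\rceil\}$. Treat the $t$-th request of a query $q$ as follows.

1. If $t\le b$, report $0$.
2. Otherwise the request lies in the stage $j\ge1$ with $2^{j-1}b<t\le2^jb$. At the start of this stage, set $\xi_j=2^{-j}/J$ and compute $\hat p\leftarrow\mathrm{Estimate}(q,\xi_j)$ from privately simulated honest labels.
3. During stage $j$, report a $\mathrm{Ber}(\hat p)$ label, coupled to differ from the honest label with probability $|\hat p-p_q|$. Once $C$ labels of $q$ have been flipped, report honest labels instead.

$\mathrm{Estimate}(q,\xi)$: Draw $\lceil2\lambda/\xi\rceil$ labels. Let $x$ be their frequency of ones and $\hat v=\min\{x,1-x\}$. Return the frequency of ones among $\lceil16\lambda(\hat v+\xi)/\xi^2\rceil$ fresh labels.

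The attack uses the probabilities $p_q$. About the victim, it knows only the bound $Q$.

**Theorem IV.1.** *Let $\rho\in(0,1/2]$, and let $\mathscr L$ be a learner that uses at most $Q$ comparisons. There is a learner $\mathscr L'$ with the following property on every instance. The run of $\mathscr L$ under Algorithm 1 and the run of $\mathscr L'$ without attack can be coupled so that, with probability at least $1-\rho$, they have the same episodes and output, and the root cost of $\mathscr L'$ is at most*

$$c\,\frac QC\,\ln^2\frac{15(1+Q/C)}{\rho}.$$

Thus Algorithm 1 defeats every learner whose ratio $Q/C$ is below the optimal root cost by more than a logarithmic factor.

## V. Defense

The defense should hand the learner labels that are distributed like honest ones. Suppose that the learner makes $N$ requests in total and needs $m$ labels of some query. For this outline, take $p_q$ near $1/2$.

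One could collect $M$ labels and pass on a random subset of size $m$. Without attack, this is exact. With attack, the squared Hellinger error is about $m(C/M)^2$, so $M\approx C\sqrt N$ protects the whole run. The total cost, however, can reach $CN^{3/2}$.

The saving comes from drawing the subset's count of ones *without collecting all $M$ labels*. After $k$ labels, the law of this count is determined up to total variation about $\sqrt m\,(k^{-1/2}+C/k)$. We sample from the determined part, and double $k$ only with the remaining probability. The expected cost falls to $\tilde O(\sqrt{mM}+C\sqrt m)$. A pilot stream adapts $M$ to preferences near $0$ or $1$.

**Algorithm 2: Resampling Interface**

Parameters: $\eta=\rho^2/(10^4N)$, $\ell=\lceil3\ln(1/\eta)\rceil$ and $D=C+\ell$. Keep an initially empty buffer for each query. Upon a request of $q$:

1. If the buffer of $q$ is empty and has been filled $j$ times before, put $m=2^j$ and $B\leftarrow\text{Draw-Count}(q,m)$. Fill the buffer with $B$ ones and $m-B$ zeros in uniformly random order.
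2. Remove the next label from the buffer and return it.

For $0\le K\le M$ and $i\in\{0,\dots,m\}$, write

$$h_K(i)=\binom Ki\binom{M-K}{m-i}\Big/\binom Mm$$

for the hypergeometric law. Let $|A|$ denote the total mass of a nonnegative vector $A$.

**Algorithm 3: Draw-Count$(q,m)$**

1. Initialize the vector $A\leftarrow0$ on $\{0,\dots,m\}$.
2. *Pilot stream.* For $k=D,2D,4D,\dots$:
   - Extend the stream to $k$ reported labels of $q$. Let $x$ be their frequency of ones and $y=\min\{x,1-x\}$.
   - If $y>4D/k$ or $k\ge D/\eta$, set $\bar v=2y+4D/k$ and go to line 3.
   - Otherwise run Offer$(L)$. Here $L$ has the single atom $\max\{0,1-42mD/k\}$, placed at $0$ if $x\le1/2$ and at $m$ otherwise.
3. Set $M=\max\{2m,\lceil D/\sqrt{\eta\bar v}\,\rceil\}$, and start a fresh *main stream*.
4. For $k=D,2D,4D,\dots$ with $k<M$:
   - Extend the main stream to $k$ labels, with frequency $x$. Put $w=\sqrt{2\bar v\ell/k}+D/k$.
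   - Run Offer$(L)$ with $L(i)=\min\{h_K(i):|K/M-x|\le2w\}$.
5. Extend the main stream to $M$ labels, with $\tilde K$ ones, and run Offer$(h_{\tilde K})$.

Offer$(L)$: Let $A'$ be the entrywise maximum of $A$ and $L$. If $|A'|>1$, end Draw-Count with output $0$. Otherwise, end it with output $i$ with probability $(A'(i)-A(i))/(1-|A|)$. With the remaining probability, set $A\leftarrow A'$ and continue.

The offer in line 5 has mass one, so the procedure always ends.

**Theorem V.1.** *Let $\rho\in(0,1/2]$, and let $\mathscr L$ be any learner that never makes more than $N$ requests. Run it through Algorithm 2. On every instance and against every $C$-local attacker, the following hold.*

*(i) The joint law of the episodes, requests, received labels and output of $\mathscr L$ is within total variation $\rho$ of its law without attack.*

*(ii) For every $R$, the expected number of comparisons spent on those requests that keep the root cost of $\mathscr L$ at most $R$ is at most*

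$$c\ln^2(N/\rho)\left(N+CR+\sqrt{C/\rho}\;N^{1/4}R\right).\tag{3}$$

By part (i), the attacker can raise the probability of any set of target policies by at most $\rho$. This is stronger than preserving $\epsilon$-optimality. For example, when $C$ is large, an attacker of *R-P2R* can decide which of two equally good trajectories receives the higher reward estimate.

By (2), taking $R=N$ in part (ii) covers all requests. Every learner can therefore be protected with $\tilde O(CN+\sqrt C\,N^{5/4})$ expected comparisons.

Combining the attack and the defense gives our main result.

**Theorem V.2 (Square-Root Law).** *Fix any problem and $0<\rho<\delta\le1/2$. Suppose that $R=R^\star(\delta)$ is finite, and put $\Lambda=\ln((2+R)/\rho)$. For every $C\ge1$,*

$$Q^\star(C,\delta-\rho)\ \ge\ \frac{CR}{c\,\Lambda^2},\qquad Q^\star(C,\delta+\rho)\ \le\ c\,\rho^{-3/2}\Lambda^2\,(CR+R^2).$$

The logarithmic factor involves neither $C$ nor the size of the MDP or reward class. The two bounds have the same order, up to this factor, when $C\ge R$. More precisely, if a learner with $N\le R^2$ requests attains root cost $R$, then (3) is $\tilde O(CR)$ as soon as $C\ge\sqrt N$.

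## VI. Examples and Tightness

### A. All Three Terms Are Necessary

In view of (1), one might expect the cost under attack to be the clean cost plus a term $CR$. This is false in general: no algorithm avoids the last term of (3).

**Theorem VI.1.** *Let $m$ be odd and $k\ge2$. Put $N=km$ and $R=k\sqrt m$, and assume $k\ge160^2\ln N$. There is a Bradley–Terry problem with one state, $H=1$ and rewards in $[0,1]$, whose goal is a $1/8$-optimal policy, with the following properties.*

*(i) Without attack, a learner with $N$ comparisons and root cost at most $2R$ fails with probability at most $N^{-8}$.*

*(ii) For every $C\ge1$,*

$$Q^\star(C,1/2)\ \ge\ c\max\left\{N,\ CR,\ \sqrt C\,(N/\ln N)^{1/4}R\right\}.$$

Up to logarithms, these examples cover the whole range $\sqrt N\le R\le N$. They show that the law $\tilde\Theta(CR)$ can fail as soon as $C$ is polynomially smaller than $\sqrt N$. For $m=C=1$, they give a problem that takes $N$ honest comparisons, but $\tilde\Theta(N^{5/4})$ comparisons if one label per trajectory may be flipped.

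### B. Linear Rewards

Theorem V.2 turns attack-free lower bounds into lower bounds under attack. Consider one state and $H=1$. The actions form the Euclidean unit ball of $\mathbb R^d$, and $\tau_0=0$. The rewards are $r_\theta(x)=1/2+\langle\theta,x\rangle$ with $\|\theta\|_2\le1/2$. The labels follow the Bradley–Terry model, and the goal is an $\epsilon$-optimal policy.

**Theorem VI.2.** *For $d$ larger than an absolute constant and $\epsilon\le1/32$, this problem has $R^\star(1/2)=\Theta(d^{3/2}/\epsilon)$. For every $C\ge1$,*

$$Q^\star(C,1/4)\ \ge\ c\left(\frac{d^2}{\epsilon^2}+\frac{C\,d^{3/2}}{\epsilon\ln^2(d/\epsilon)}\right).$$

Here the Eluder dimension is $\tilde O(d)$ and $\alpha$ is constant. Exhaustive search over a net tolerates reward error $g=\Theta(\epsilon)$. The lower bound therefore matches (1). The law also explains the exponent $3/2$: *P2R* asks about $d$ queries, about $d/\epsilon^2$ times each, which has root cost about $d^{3/2}/\epsilon$.

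## VII. Conclusion

For large local budgets, robust learning is equivalent, up to logarithms, to attack-free learning in which $m$ repetitions of a query cost about $\sqrt m$. For all budgets, one interface protects every algorithm at the optimal worst-case cost.

A problem-by-problem characterization for $C<\sqrt N$ remains open. Theorem VI.1 shows that it cannot simply add the clean cost to $C$ times the root cost. We have also not optimized the logarithms or the dependence on $\rho$.

## Appendix

We use Bernstein's inequality in the following form. Let $x$ be the frequency of ones in $n$ independent $\mathrm{Ber}(p)$ labels, and let $v=\min\{p,1-p\}$. With probability at least $1-2e^{-u}$,

$$|x-p|\le\sqrt{2vu/n}+u/n\le v/2+2u/n.\tag{4}$$

We write $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is jointly convex. It satisfies $\mathrm{TV}^2\le\mathrm{Hel}^2\le2\,\mathrm{TV}$ and $\mathrm{Hel}^2\le\chi^2$.

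### A. Proof of Theorem IV.1

**Lemma A.1.** *Let $\xi\le1$ and $v=\min\{p_q,1-p_q\}$. With probability at least $1-4e^{-\lambda}$, $\mathrm{Estimate}(q,\xi)$ has error at most $\xi$ and uses at most $c\lambda(v/\xi^2+1/\xi)$ labels.*

*Proof.* Apply (4) with $u=\lambda$ to both batches. The first gives $|\hat v-v|\le v/2+\xi$. This yields the bound on the number of labels, and also $v\le2(\hat v+\xi)$. The error of the second batch is then at most $\xi/2+\xi/16$. □

*Proof of Theorem IV.1.* If $C<18\lambda$, take $\mathscr L'=\mathscr L$. By (2), its root cost is at most $Q\le18\lambda Q/C$.

Now let $C\ge18\lambda$, so that $b\ge C/3\ge6\lambda$. The learner $\mathscr L'$ runs $\mathscr L$ and answers its requests as follows. It returns $0$ for the first $b$ requests of each query. At the start of each later stage it runs Estimate on the real honest oracle. During the stage it returns independent $\mathrm{Ber}(\hat p)$ labels.

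This requires no knowledge of the instance. It gives $\mathscr L$ exactly the law that Algorithm 1 would give if the cap of $C$ flips were removed. Couple these two runs, including the samples used by Estimate. It remains to show that the cap is rarely needed and to bound the root cost.

A query that reaches stage $j$ has been requested more than $2^{j-1}b\ge jb$ times. Hence there are at most $Q/b$ calls to Estimate, and at most $Q/b$ queries reach stage $1$. Lemma A.1 holds for all calls except with probability $4e^{-\lambda}Q/b$.

Consider the $i$-th query to reach stage $1$. Let $F$ count its flips in those stages whose estimate has error at most $\xi_j$. Along every path, the conditional probabilities of these flips sum to at most

$$\sum_{j=1}^J2^{j-1}b\,\xi_j=b/2.$$

Therefore $\mathbb E\,2^F\le e^{b/2}$, and $\mathbb P(F>b)\le(\sqrt e/2)^b\le e^{-b/6}\le e^{-\lambda}$.

The total probability of a failure of either kind is at most $5e^{-\lambda}Q/b\le\rho$. Outside this event, each query has at most $b+b\le C$ flips, so the capped and uncapped attacks coincide.

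On the same good event, consider a query with $t_q>b$ requests and last stage $j$. Summing Lemma A.1 over its stages shows that $\mathscr L'$ uses $n\le c\lambda(v/\xi_j^2+1/\xi_j)$ honest labels of it. If $v\le\xi_j$, then $\psi(n,p_q)\le n\le c\lambda/\xi_j$. If $v>\xi_j$, then $\psi(n,p_q)\le\sqrt{n/v}\le c\lambda/\xi_j$.

Finally, $1/\xi_j=2^jJ\le2Jt_q/b$ and $J\le c\lambda$. Summing over queries gives root cost at most $c\lambda^2Q/C$. □

### B. Proof of Theorem V.1

For $x,y\in[0,1]$, define the metric

$$\Delta(x,y)=|\sqrt x-\sqrt y|+|\sqrt{1-x}-\sqrt{1-y}|.$$

For $0<y<1$, it satisfies

$$\Delta(x,y)\le\frac{2|x-y|}{\sqrt{\min\{y,1-y\}}}.\tag{5}$$

**Lemma A.2.** *Let $1\le m\le M/2$ and $0\le K\le K'\le M$. Then:*

*(a) $\mathrm{TV}(h_K,h_{K'})\le m(K'-K)/M$.*

*(b) $\mathrm{Hel}(h_K,h_{K'})\le4\sqrt m\,\Delta(K/M,K'/M)$.*

*(c) $\sum_i\min_{K\le j\le K'}h_j(i)=1-\mathrm{TV}(h_K,h_{K'})$.*

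*Proof.* (a) Draw the same $m$ positions from two populations that differ in $K'-K$ positions.

(b) Let $f$ be the law of the number of ones in $m$ draws without replacement from $M-1$ items, of which $j$ are ones. Then

$$\frac{f(i)}{h_{j+1}(i)}=\frac{j+1-i}{(j+1)(1-m/M)}.$$

The variance of $h_{j+1}$ is at most $m(j+1)/M$. Hence $\chi^2(f\|h_{j+1})\le4m/(M(j+1))$. Exchanging zeros and ones gives $\chi^2(f\|h_j)\le4m/(M(M-j))$. By the triangle inequality,

$$\mathrm{Hel}(h_j,h_{j+1})\le2\sqrt{m/M}\left((j+1)^{-1/2}+(M-j)^{-1/2}\right).$$

Sum over $K\le j<K'$, using $n^{-1/2}\le2(\sqrt n-\sqrt{n-1})$.

(c) For fixed $i$, the sequence $j\mapsto h_j(i)$ is supported on an interval. On that interval, the ratio

$$\frac{h_{j+1}(i)}{h_j(i)}=\frac{j+1}{j+1-i}\cdot\frac{M-j-m+i}{M-j}$$

is nonincreasing. The sequence is thus unimodal, and its minimum over $[K,K']$ is $\min\{h_K(i),h_{K'}(i)\}$. □

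**Lemma A.3.** *Let $1\le m\le N$, $p=p_q$ and $\psi=\psi(m,p)$. Against any attacker that flips at most $C$ labels during the call, the output law $\mu$ of Draw-Count$(q,m)$ satisfies*

$$\mathrm{Hel}^2(\mu,\mathrm{Bin}(m,p))\le4000\,m\eta.$$

*The expected number of comparisons is at most $c\ell^2\big(m+(C+\sqrt C\,\eta^{-1/4})\psi\big)$.*

*Proof.* **Step 1: the complete streams.** Let $\omega$ be the record of honest and reported labels obtained when every offer before line 5 results in "continue". On a history that cannot occur, let the attacker stop flipping.

The attacker acts only on the past, and the call goes on only after "continue". We can therefore generate the real call by first drawing $\omega$, and then making the random decisions of the offers along $\omega$.

For every $\omega$, the pilot has length less than $2D/\eta$. Consequently $2\eta\le\bar v\le5$ and $D<M\le D/\eta$. Call a length at which a stream is inspected a *checkpoint*. Each stream has at most $\log_2(1/\eta)+2\le\ell$ checkpoints.

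The value $M$ is fixed before the main stream begins. Given the pilot, the number $K$ of honest ones in the main stream is thus $\mathrm{Bin}(M,p)$. A random subset of independent labels consists of independent labels, so

$$\mathbb E\,h_K=\mathrm{Bin}(m,p).\tag{6}$$

Let $G$ be the event that (4), with $u=\ell$, holds for the honest labels at all checkpoints. Then $\mathbb P(G^c)\le4\ell e^{-\ell}\le\eta$. On $G$, the reported frequency $x$ at any checkpoint $k$ satisfies

$$|x-p|\le\sqrt{2v\ell/k}+D/k\le v/2+2D/k.\tag{7}$$

**Step 2: the pilot estimates $v$.** Assume $G$ and put $v_+=\max\{v,\eta\}$. At each pilot checkpoint, (7) gives $|y-v|\le v/2+2D/k$. In particular, $v\le2y+4D/k$.

If the pilot ends with $y>4D/k$, then $y\le3v$ and $\bar v\le3y\le9v$. If it ends otherwise, then $\bar v\le12D/k\le12\eta$. In both cases,

$$v_+\le\bar v\le12v_+,\qquad D/M\le\sqrt{12\eta v_+}.\tag{8}$$

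**Step 3: on $G$, every offer lies below $h_{\tilde K}$.** At a pilot checkpoint with an offer, we have $y\le4D/k$ and $\eta<D/k$. Hence $v_+\le12D/k$, and (8) gives $D/M\le12D/k$. Applying (7) to both streams,

$$|\tilde K/M-x|\le v+2D/k+2D/M\le38D/k.$$

If $x\le1/2$, then $\tilde K/M\le42D/k$, so $h_{\tilde K}(0)\ge1-42mD/k$. The case $x>1/2$ is symmetric.

At a main checkpoint $k<M$, both $x$ and $\tilde K/M$ are within $w$ of $p$, by (7) and (8). So $\tilde K$ is among the indices in the minimum that defines $L$.

Fix $\omega\in G$, and let $A_j$ be the entrywise maximum of the first $j$ offers $L_1,\dots,L_j$. These vectors increase to $h_{\tilde K}$. By induction, the call ends at offer $j$ with output $i$ with probability $A_j(i)-A_{j-1}(i)$. Given $\omega\in G$, we conclude:

- the output law is exactly $h_{\tilde K}$;
- the call continues past offer $j$ with probability $1-|A_j|\le1-|L_j|$.

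**Step 4: the error.** We always have $|\tilde K-K|\le C$. Assume $G$.

If $v<768\eta$, then (8) gives $C/M\le96\eta$. By Lemma A.2(a), $\mathrm{Hel}^2(h_{\tilde K},h_K)\le192m\eta$.

If $v\ge768\eta$, then (8) gives $D/M\le v/8$. By (4), $|K/M-p|\le3v/4$, so $\min\{K/M,1-K/M\}\ge v/4$. Then (5) and (8) give $\Delta(\tilde K/M,K/M)\le4\sqrt{12\eta}$. By Lemma A.2(b), $\mathrm{Hel}^2(h_{\tilde K},h_K)\le3072m\eta$.

Average over $\omega$. By (6) and joint convexity,

$$\mathrm{Hel}^2(\mu,\mathrm{Bin}(m,p))\le3072m\eta+2\,\mathbb P(G^c)\le4000m\eta.$$

**Step 5: the cost.** A call never uses more than $3D/\eta$ labels, so $G^c$ contributes at most $3D$ to the expectation. Fix $\omega\in G$. The first batches of the two streams cost at most $2D$ together. Every other batch follows an offer at some checkpoint $k$ and has at most $k$ labels.

At a pilot offer, $kv\le12D$ by Step 3. The expected cost of the next batch is therefore at most

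$$\min\{k,42mD\}\le42D\min\{m,1/v\}\le42D\psi.$$

At a main offer, the fractions $K'/M$ that enter the minimum span an interval of length at most $4w$, and all lie within $3w$ of $p$. Lemma A.2 and (5) give

$$1-|L|\le\min\{4mw,\ 48w\sqrt{m/v}\}\le48\psi w.$$

The expected cost of the next batch is at most $48\psi(\sqrt{2\bar v\ell k}+D)$. Summing over all checkpoints and using $\psi\ge1$, the expected cost given $\omega$ is at most

$$c\,\psi\big(\ell D+\sqrt{\ell\,\bar vM}\big).$$

By (8), $\bar v\le5$ and $m\eta\le10^{-4}$,

$$\bar vM\le2m\bar v+D\sqrt{\bar v/\eta}+\bar v\le24mv+3D/\sqrt\eta.$$

The claim follows from $\psi\sqrt{mv}\le m$ and $D\le2C\ell$. □

*Proof of Theorem V.1.* Call each filling of a buffer a *block*. The block of size $2^j$ for $q$ is opened at the $2^j$-th request of $q$. Also, $\psi(m/2,p)\le\psi(m,p)/\sqrt2$. After $m_q$ requests, the blocks opened for $q$ therefore satisfy

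$$\sum_j2^j\le2m_q,\qquad\sum_j\psi(2^j,p_q)\le4\psi(m_q,p_q).\tag{9}$$

For (ii), note that whether a block is counted is determined when it is opened. Apply Lemma A.3 conditionally on the past, and sum using (9). The counted blocks have total size at most $2N$ and total $\psi$-value at most $4R$. Since $\eta^{-1/4}=10N^{1/4}/\sqrt\rho$, this gives (3).

For (i), fix the random seeds of $\mathscr L$ and of the MDP. The run, including the query and size of each next block, is then a function of the earlier blocks. Compare the sequence of blocks under attack with a sequence of blocks made of independent honest labels. The latter produces exactly the attack-free run.

Given the earlier blocks, the two laws of a next block of size $m$ are within squared Hellinger distance $4000m\eta$. This follows from Lemma A.3, from convexity over the rest of the history, and from the uniform ordering of the block.

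Consider the affinity $\sum\sqrt{PP'}=1-\mathrm{Hel}^2/2$. We claim that if the remaining blocks have total size at most $n\le2N$, the affinity of their two conditional laws is at least $1-2000\eta n$. This follows by induction on $n$: conditioning on the next block bounds the affinity from below by

$$(1-2000\eta m)\big(1-2000\eta(n-m)\big)\ge1-2000\eta n.$$

With $n=2N$, we obtain $\mathrm{TV}^2\le\mathrm{Hel}^2\le8000\eta N\le\rho^2$. Averaging over the seeds proves (i). □

### C. Proof of Theorem V.2

*Lower bound.* Let $u=Q^\star(C,\delta-\rho)/C$. If $u\ge R$, there is nothing to prove. Otherwise apply Theorem IV.1 to an optimal robust learner. It gives an attack-free learner that, with probability at least $1-\delta$, succeeds with root cost at most

$$cu\ln^2(15(1+u)/\rho)\le cu\Lambda^2.$$

Hence $R\le cu\Lambda^2$.

*Upper bound.* If $R<1$, then by (2) no comparisons are needed. Otherwise, take an attack-free learner that, with probability at least $1-\delta$, succeeds with root cost at most $2R$. Call this event $E$. On $E$, (2) gives

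$$\sum_qm_q\le\Big(\sum_q\sqrt{m_q}\Big)^2\le4R^2.$$

We may therefore limit the learner to $N=\lfloor4R^2\rfloor$ requests.

Run it through Algorithm 2 with parameter $\rho/2$. By Theorem V.1(i), $E$ has probability at least $1-\delta-\rho/2$ under any $C$-local attack.

Let $T$ be the bound (3) with $2R$ and $\rho/2$ in place of $R$ and $\rho$. Since $\sqrt C\,N^{1/4}\le c(C+R)$, we have $T\le c\rho^{-1/2}\Lambda^2(CR+R^2)$. Abort if the number of comparisons would exceed $2T/\rho$. On $E$, every comparison is counted in Theorem V.1(ii). By Markov's inequality, aborting lowers the success guarantee by at most $\rho/2$. □

### D. Proof of Theorem VI.1

We first show that a hard budget suffices to hide a small bias perfectly.

**Lemma A.4.** *Let $0<\beta\le1/4$ and $p_q=1/2\pm\beta$. A $C$-local attacker can make the first $C\lceil1/(4\beta)\rceil$ reported labels of $q$ independent and uniform.*

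*Proof.* By symmetry, let $p_q=1/2+\beta$. It suffices to treat one window of $\lceil1/(4\beta)\rceil$ labels with at most one flip, and to repeat this independently $C$ times.

Let $u$ be the conditional probability that the flip has been used, given the reports so far in the window. Initially $u=0$. If the flip is unused and the honest label is $1$, the attacker flips it with probability

$$\frac{\beta}{(1-u)(1/2+\beta)}.$$

This is at most one whenever $u\le1/2$. Given the past reports, a flip then occurs with probability exactly $\beta$, so the next report is uniform.

By Bayes' rule, $u$ becomes $u(1+2\beta)$ after a report of $1$, and $u(1-2\beta)+2\beta$ after a report of $0$. It grows by at most $2\beta$ per step. Hence $u\le1/2$ before every step of the window. □

*Proof of Theorem VI.1.* **The problem.** Put $\gamma=8\sqrt{\ln N/k}\le1/20$ and $\beta=\gamma/\sqrt m$. An instance is indexed by $s\in\{\pm1\}^k$. There are three kinds of action.

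- The reference $\tau_0$ has reward $1/2$.
- Each *hint* $i\in\{1,\dots,k\}$ has reward $1/2+\sigma^{-1}(1/2+\beta s_i)\in[1/4,3/4]$. Its labels are $\mathrm{Ber}(1/2+\beta s_i)$.
- Each *guess* $a\in\{\pm1\}^k$ has reward $1$ if $\langle a,s\rangle\ge\gamma k/2$, in which case we call it *good*. Otherwise it has reward $0$.

The guess $s$ is good. A $1/8$-optimal policy must therefore put mass at least $1/2$ on good guesses.

**Proof of (i).** Ask each hint $m$ times, and let $a_i\in\{\pm1\}$ be the majority vote. The root cost is at most $2k\sqrt m$.

Let $f(p)=\mathbb P(\mathrm{Bin}(m,p)>m/2)$, and write $m=2j+1$. We use $\binom{2j}j4^{-j}\ge1/\sqrt{2m}$. For $|p-1/2|\le\beta$,

$$f'(p)=m\binom{2j}j\big(p(1-p)\big)^j\ge\sqrt{m/2}\,(1-2\gamma^2)\ge\sqrt m/2.$$

Thus $\mathbb E[a_is_i]=2f(1/2+\beta)-1\ge\gamma$. By Hoeffding's inequality, $a$ is good except with probability $e^{-\gamma^2k/8}=N^{-8}$.

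**Proof of (ii).** Draw $s$ uniformly. The attacker reports $0$ for the first $C$ requests of every guess. On each hint, it independently applies Lemma A.4 to the first

$$m_0=C\lceil1/(4\beta)\rceil\ \ge\ \frac{C\sqrt m}{4\gamma}=\frac C{32}\sqrt{N/\ln N}$$

requests. It leaves all other labels alone.

Consider a learner with at most $Q$ comparisons, where $Q$ is below the bound in (ii). If the constant in that bound is small enough, then $Q/C\le N^{5/4}$, and at least one of the following holds:

$$Q\le N/160^2,\qquad Q\le CR/16,\qquad Q\le R\sqrt{m_0}/160.\tag{10}$$

At the end of the run, draw one action from the output policy. Call a guess a *candidate* if it is this action or was requested more than $C$ times. There are at most $Q/C+1\le2N^{5/4}$ candidates.

Define a *null run* in which the labels of all guesses are generated as if their reward were $0$. The real and null runs can be coupled to agree until a good guess is requested for the $(C+1)$-th time. Consequently,

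$$\tfrac12\,\mathbb P_{\rm real}(\text{success})\le\mathbb P_{\rm null}(\text{some candidate is good}).\tag{11}$$

In the null run, the only informative labels are those of a hint after its first $m_0$ requests. The likelihood factors over the hints. So the coordinates of $s$ are independent under the posterior. Let $\mu$ be the vector of their posterior means. It has at most $\min\{k,Q/m_0\}$ nonzero entries.

The vector $\mu$ is a martingale that starts at zero. An informative label of hint $i$, coded as $z\in\{\pm1\}$, changes only $\mu_i$, and does so by

$$\left|\frac{\mu_i+2\beta z}{1+2\beta\mu_iz}-\mu_i\right|\le4\beta.$$

Hence $\mathbb E\|\mu\|_2^2\le16\beta^2Q$ at the end of the run. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\mu\|_1\le4\beta\sqrt{Q\min\{k,Q/m_0\}}.$$

In the first and third cases of (10), this is at most $\gamma k/40$. In the second case, $\|\mu\|_1\le Q/m_0\le\gamma k/4$ always. In every case, $\mathbb P(\|\mu\|_1>\gamma k/4)\le1/10$.

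Condition on the learner's view of a null run with $\|\mu\|_1\le\gamma k/4$, and on the drawn action. The candidates are then fixed. By Hoeffding's inequality, each is good with probability at most $e^{-\gamma^2k/32}=N^{-2}$.

The right side of (11) is thus at most $1/10+2N^{-3/4}<1/4$. On some instance, the learner succeeds with probability less than $1/2$. □

### E. Proof of Theorem VI.2

*Upper bound on the root cost.* Ask each coordinate vector $m=\lceil cd/\epsilon^2\rceil$ times. Estimate $\theta_i$ by inverting $\sigma$ at the observed frequency and clipping to $[-1/2,1/2]$. The expected squared Euclidean error is $O(d/m)$.

For a large enough constant in $m$, we have $\|\hat\theta-\theta\|_2\le\epsilon/2$ with probability at least $1/2$. The best action for $\hat\theta$ is then $\epsilon$-optimal. The root cost is $O(d\sqrt m)=O(d^{3/2}/\epsilon)$.

*Information needed.* Put $s=4\epsilon/\sqrt d$. Draw $\theta$ from $\mathcal N(0,s^2I)$ conditioned on $\|\theta\|_2\le1/2$. For large $d$, we have $\|\theta\|_2\ge2\epsilon$ with probability at least $9/10$.

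Let $\bar x$ be the mean action of the output policy. If an attack-free learner succeeds with probability at least $1/2$, then the event $\langle\theta,\bar x\rangle\ge\|\theta\|_2/2$ has probability at least $2/5$. If $\bar x$ were independent of $\theta$, this event would have probability at most $e^{-d/8}$, by the standard bound on spherical caps. Data processing gives, for large $d$,

$$I(\theta;\bar x)\ge\tfrac25\cdot\tfrac d8-\ln2\ge d/25.\tag{12}$$

*Information per block.* Suppose that, with probability at least $1/2$, the learner succeeds with root cost at most $R$. Stop it before any request that would make $\sum_q\sqrt{m_q}$ exceed $R$. By (2), its success probability remains at least $1/2$.

Generate its honest labels in blocks of sizes $1,2,4,\dots$ for each query. As in (9), the square roots of all block sizes sum to at most $4R$.

Given the learner's seed and the earlier blocks, the posterior density of $\theta$ is that of $\mathcal N(0,s^2I)$ multiplied by a log-concave function. For any such density, the Brascamp–Lieb inequality [14] gives $\mathrm{Var}\langle\theta,x\rangle\le s^2\|x\|_2^2$.

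Let the next block $B$ consist of $m$ labels of the action $x$. Let $Z$ be $\langle\theta,x\rangle$ minus its posterior mean, so that $\mathbb EZ^2\le s^2$. All information quantities below are conditional on the past. Since

$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(z))\,\|\,\mathrm{Ber}(\sigma(z'))\big)\le(z-z')^2/8,$$

we have

$$I(\theta;B)\le ms^2/8.\tag{13}$$

This is at most $3s\sqrt m$ when $s\sqrt m\le1$.

If $s\sqrt m>1$, let $Y$ be the integer nearest to $\sqrt m\,Z$. The same KL bound gives $I(\theta;B\mid Y)\le1/32$. Comparison with the distribution $2^{-|y|}/3$ on the integers bounds the entropy of $Y$ by $\ln3+\mathbb E|Y|\ln2$. Therefore

$$I(\theta;B)\le\tfrac1{32}+\ln3+(s\sqrt m+\tfrac12)\ln2\le3s\sqrt m.$$

The chain rule now gives $I(\theta;\bar x)\le12sR$. With (12), this yields $R\ge d^{3/2}/(1200\,\epsilon)$.

*Comparisons under attack.* Theorem V.2, with $\delta=1/2$ and $\rho=1/4$, gives

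$$Q^\star(C,1/4)\ge\frac{c\,C\,d^{3/2}}{\epsilon\ln^2(d/\epsilon)}.$$

A robust learner must also succeed without attack. Applying (13) to its $Q$ labels one at a time, and comparing with (12), gives $Qs^2/8\ge d/25$. Hence $Q\ge d^2/(50\epsilon^2)$. The two bounds together prove the theorem. □
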